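# Constant-Factor Market Segmentation and Display Control under Bertrand Competition with Heterogeneous Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a platform with $n$ capacitated sellers and $m$ heterogeneous buyers. The platform decides which sellers each buyer sees. The sellers then compete in prices, and each sells the smaller of its inventory and its expected demand. For multinomial logit (MNL) demand with bounded qualities and bounded market shares, Etesami gave an $O(\ln m)$-approximation for the revenue-optimal partition of such a market into pools, and asked whether a constant factor is possible. We show that it is, with neither assumption. Our randomized polynomial-time algorithm finds a partition whose *worst* correlated equilibrium earns, in expectation, a constant fraction of the revenue of the *best* correlated equilibrium of *any* visibility graph. If the output may itself be any visibility graph, a constant factor holds for a class of log-concave markets that includes mixed logit demand and independent values with monotone hazard rates. In this class, giving up control of prices costs the platform a factor of $\Theta(\ln n)$ in the worst case. Finally, the optimal revenue is NP-hard to approximate within some constant for MNL demand, and within every constant for independent values without log-concavity.

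## I. Introduction

A marketplace such as Airbnb or eBay does not choose the prices at which its users trade. It chooses who sees whom, and competition among the sellers does the rest. This is the *discriminatory control model*. In the *full control model*, the platform also sets prices. The basic algorithmic question under discriminatory control is whether a platform can compute a nearly optimal visibility pattern while anticipating the sellers' response.

The question is difficult when buyers differ and inventories are limited. Each seller posts one price for all of its buyers, so showing it to one more buyer can move prices throughout the market. Equilibrium prices have no known closed form, and existence results for pure equilibria need extra assumptions [1], [3]. Nor can a constant factor come from comparison with full control, whose revenue can be larger by an unbounded factor.

In this paper we obtain constant-factor approximations without computing any equilibrium. We show that, under log-concave demand, a constant fraction of equilibrium revenue comes from two sources. Either a price cut would not attract many more purchases, or the seller already sells a constant fraction of its inventory. Each source is described by a linear program (LP), and each LP can be rounded to a market in which every equilibrium earns a constant fraction of its value.

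### A. Related Work

Zheng and Srikant [2] solved the display problem for one MNL buyer and left inventory constraints for future work. The closest work is that of Etesami [1], who introduced the game studied here. Theorem 4 of [1] gives an $O(\ln m)$-approximation to the best partition when qualities lie in a fixed interval $[0,\theta]$ and no purchase probability exceeds $0.91$. That paper asks for a constant factor or a hardness result. We know of no later improvement.

Banerjee et al. [4] segment two-sided markets for throughput and welfare. D'Amico-Wong et al. [5] add links to a trading network to maximize revenue, and obtain logarithmic guarantees. In both models prices clear the market and are not set strategically. Bertrand networks [6], [7] have strategic sellers, but the network is fixed.

We borrow several tools. Our LPs are ex ante relaxations in the sense of [8], with extra constraints derived from the sellers' incentives. The rounding uses ideas from contention resolution [9]. Lemma 1 extends [1, Corollary 1] by a dominance argument in the spirit of [10]. The gadget for Theorem 4(i) is the vertex cover gadget of Guruswami et al. [11].

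### B. Contributions and Organization

Section II defines the model, and Section III proves the equilibrium properties that we need. Section IV gives a constant-factor algorithm for log-concave markets (Theorem 1) and determines their worst-case loss relative to full control (Theorem 2). Section V shows that partitions suffice for MNL demand (Theorem 3), which answers the question of [1]. Section VI contains the hardness results (Theorem 4). Two short proofs are deferred to Appendix I. Our constants are large, and we have not tried to optimize them.

## II. Problem Formulation

There are sellers $i\in[n]$ with inventories $c_i\ge1$ and buyers $k\in[m]$. A *design* $H$ shows buyer $k$ a set $H_k\subseteq[n]$ of sellers. A *segmentation* is a design obtained by partitioning the buyers and sellers into pools and showing each buyer all sellers of her pool. Pools without buyers or without sellers are allowed.

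### A. Demands, Revenues, and Equilibrium Prices

Fix a design and prices $p\in\mathbb R_+^n$. Buyer $k$ chooses seller $i$ with probability $q_{ik}(p)$, which is zero if $i\notin H_k$. She buys nothing with probability $q_{0k}(p)=1-\sum_iq_{ik}(p)$. As in [1], seller $i$ earns

$$U_i(p)=p_i\min\{c_i,D_i(p)\},\qquad D_i(p)=\sum_kq_{ik}(p).$$

Let $s_{ik}(r)$ be the demand of buyer $k$ for seller $i$ at price $r$ when $H_k=\{i\}$. A pair that cannot trade has $s_{ik}\equiv0$.

**Definition 1.** A market is *log-concave* if the following hold for every design, every $k$, every $i\in H_k$, and all $p$ and $r\ge0$.

- (a) $s_{ik}$ is nonincreasing and log-concave, and tends to $0$.
- (b) $q_{ik}$ is continuous and nondecreasing in each $p_j$ with $j\ne i$, and $q_{ik}(p)\le s_{ik}(p_i)$.
- (c) If $r\le p_i$, then $q_{ik}(r,p_{-i})\,s_{ik}(p_i)\ge q_{ik}(p)\,s_{ik}(r)$.
- (d) $q_{ik}(r,p_{-i})\ge s_{ik}(r)\,q_{0k}(p)$.

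Condition (c) says that competition makes demand more elastic. Condition (d) says that a buyer who is likely to buy nothing is still available to seller $i$.

**Example 1 (logit).** Let $q_{ik}=A_{ik}/(1+\sum_{j\in H_k}A_{jk})$, where $A_{ik}=e^{\theta_{ik}-\beta_{ik}p_i}$, $\theta_{ik}\in\mathbb R\cup\{-\infty\}$ and $\beta_{ik}>0$. Conditions (a) and (b) are immediate. With $B=\sum_{j\in H_k\setminus\{i\}}A_{jk}$,

$$\frac{q_{ik}(p)}{s_{ik}(p_i)}=\frac{1+A_{ik}}{1+A_{ik}+B}.$$

This ratio is nonincreasing in $p_i$ and at least $1/(1+B)\ge q_{0k}$, which gives (c) and (d). We call the case $\beta_{ik}\equiv1$ an *MNL market*. It is the generalized Bertrand game of [1] on an arbitrary bipartite graph.

**Example 2 (independent values).** Buyer $k$ has independent values $u_{ik}$ with continuous tails $s_{ik}(r)=\mathbb P(u_{ik}>r)$ on $[0,\infty)$. She picks the displayed seller with the largest positive surplus, if there is one. Then

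$$q_{ik}(p)=\mathbb E\,s_{ik}(p_i+T_{ik}),\qquad T_{ik}=\max\Big\{0,\max_{j\in H_k\setminus\{i\}}(u_{jk}-p_j)\Big\}.\tag{1}$$

This gives (b). It also gives (d), since $\mathbb P(T_{ik}=0)\ge q_{0k}$. If the tails are log-concave (monotone hazard rates), then (a) holds. So does (c), because $s(r+T)s(p_i)\ge s(r)s(p_i+T)$ for $r\le p_i$ and $T\ge0$.

An *equilibrium* means a correlated equilibrium. This is a random price vector $p$ such that $\mathbb EU_i(f(p_i),p_{-i})\le\mathbb EU_i(p)$ for all $i$ and all measurable $f:\mathbb R_+\to\mathbb R_+$. Pure and mixed Nash equilibria are special cases. The *revenue* of an equilibrium is $\sum_i\mathbb EU_i(p)$.

Equilibria exist in log-concave markets. By (a), the function $rs_{ik}(r)$ has a maximizer $\pi_{ik}$ and is nonincreasing beyond it. Take $\bar p\ge\max\pi_{ik}$ with $\sum_ks_{ik}(\bar p)\le1$ for all $i$. By (b) and (c), $\bar p$ weakly dominates every higher price. Glicksberg's theorem [12], that continuous games on compact strategy sets have mixed Nash equilibria, then applies on $[0,\bar p]^n$.

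### B. Optimization for the Platform

Let $\mathrm{Rev}(H)$ be the *infimum* of the revenue over the equilibria of $H$. Let $\mathrm{OPT}$ be the *supremum* of the revenue over all designs and all their equilibria. Thus OPT is at least the benchmark of [1], which allows only segmentations and pure equilibria.

Our algorithms make polynomially many evaluations of $s_{ik}$ and $\pi_{ik}$, which we treat as exact, and solve LPs of polynomial size.

## III. Preliminary Results

All markets in Sections III–V are log-concave. The first lemma limits the demand that rivals can take from a seller.

**Lemma 1.** Fix a design and an equilibrium. Let $\underline p_j$ be the essential infimum of $p_j$, and put $\sigma_k=\sum_jq_{jk}(\underline p)$. Then $D_j(\underline p)\le c_j$ for all $j$. Moreover, for all $i$ and $r\ge0$,

$$\mathbb EU_i(p)\ge U_i(r,\underline p_{-i})\ge r\min\Big\{c_i,\sum_{k:\,i\in H_k}s_{ik}(r)(1-\sigma_k)\Big\}.\tag{2}$$

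*Proof.* Suppose $D_j(\underline p)>c_j$. By continuity, $D_j(t,\underline p_{-j})\ge c_j$ for some $t>\underline p_j$. By (b), seller $j$ almost surely sells out at price $t$. Replacing $p_j$ by $\max\{p_j,t\}$ is then strictly profitable on the event $p_j<t$, which has positive probability. This is a contradiction.

The first inequality in (2) follows from (b) and the deviation to the constant price $r$. The second follows from (d). ∎

Define the *sales* $z_{ik}(p)=q_{ik}(p)\min\{1,c_i/D_i(p)\}$, with $z_{ik}=0$ if $D_i=0$. Then $U_i=p_i\sum_kz_{ik}$. The next lemma says that a seller with much spare inventory earns little from very elastic buyers.

**Lemma 2.** Fix an equilibrium. Let $K_i$ be a set of buyers, depending measurably on $p_i$, such that $s_{ik}(p_i/2)\ge8s_{ik}(p_i)$ for all $k\in K_i$. Put $e_i=\sum_{k\in K_i}z_{ik}(p)$. Then

$$\mathbb E\big[p_ie_i\mathbf 1\{e_i<c_i/8\}\big]\le\tfrac14\,\mathbb EU_i(p).$$

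*Proof.* By (b) and (c), $q_{ik}(p_i/2,p_{-i})\ge8q_{ik}(p)$ for $k\in K_i$. Halving the price therefore earns at least $\frac{p_i}2\min\{c_i,8e_i\}\ge4p_ie_i\mathbf 1\{e_i<c_i/8\}$. In expectation this cannot exceed $\mathbb EU_i(p)$. ∎

**Definition 2.** A *plan* on a finite set of positive prices $r$ consists of numbers $y_{ir},x_{ikr}\ge0$ such that

$$\sum_ry_{ir}\le1,\qquad\sum_{i,r}x_{ikr}\le1,\qquad x_{ikr}\le s_{ik}(r)y_{ir},\qquad\sum_kx_{ikr}\le c_iy_{ir}.$$

Its *value* is $\sum_{i,k,r}rx_{ikr}$.

One can read $y_{ir}$ as the probability that seller $i$ charges $r$, and $x_{ikr}$ as its expected sales to $k$ at that price.

Put $\kappa=80nm$. Let $G$ be the set of integer powers of two that lie in $[\pi_{ik}/(2\kappa),\kappa\pi_{ik}]$ for some pair with $s_{ik}\not\equiv0$. It has polynomial size. For $p_i>0$, let $\rho_i$ be the largest integer power of two not exceeding $p_i$. A sale by seller $i$ is *on the grid* if $p_i>0$ and $\rho_i\in G$.

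**Lemma 3.** In any equilibrium, sales off the grid bring revenue at most $\mathrm{OPT}/20$. Further, for any measurable choice of sets $E_i=E_i(p)\subseteq[m]$, the numbers

$$y_{ir}=\mathbb P(\rho_i=r,\ E_i\neq\emptyset),\qquad x_{ikr}=\mathbb E\big[z_{ik}(p)\mathbf 1\{\rho_i=r,\ k\in E_i\}\big]$$

form a plan on $G$. Its value is at least half the revenue of the on-grid sales with $k\in E_i$.

**Lemma 4.** Let $c\ge1$, and let $X_k\in[0,1]$ be independent with $\sum_k\mathbb EX_k\le c$. Let the vector $(\psi_k)$ be independent of $(X_k)$, with $\psi_k\in[0,1]$ and $\mathbb E\psi_k\ge\alpha$. Then

$$\mathbb E\min\Big\{c,\sum_kX_k\psi_k\Big\}\ge\frac{5\alpha}8\sum_k\mathbb EX_k.$$

Both lemmas are proved in Appendix I.

## IV. A Constant-Factor Algorithm for Log-Concave Markets

**Definition 3.** A triple $(i,k,r)$ is *flat* if $s_{ik}(0)\le64s_{ik}(r)$. A plan is *flat* if $x$ is supported on flat triples. A plan is *scarce* if $x_{ikr}\le y_{ir}/64$ and $\sum_kx_{ikr}\ge c_iy_{ir}/8$ for all indices.

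Both restrictions are linear in $(x,y)$. Let $V_{\rm flat}$ and $V_{\rm scarce}$ be the largest values of such plans on $G$.

To *sample a plan at rate* $\gamma$, let each seller independently draw a target price $r_i=r$ with probability $\gamma y_{ir}$, and be inactive otherwise. Put $w_{ik}=x_{ikr_i}/y_{ir_i}$ for active sellers, and $r_i=w_{ik}=0$ for inactive ones. Target prices only guide the design, and the sellers remain free to charge any price.

> **Algorithm 1 (display control).**
>
> **Phase 1.** Compute optimal flat and scarce plans on $G$. Select the flat plan if $V_{\rm flat}/410\ge V_{\rm scarce}/342$, and the scarce plan otherwise.
>
> **Phase 2, flat plan.** Sample at rate $1$. Independently for each pair with $w_{ik}>0$, show $i$ to $k$ with probability $w_{ik}/(128s_{ik}(r_i))$.
>
> **Phase 2, scarce plan.** Sample at rate $3/256$, and put $R_k=\sum_jr_jw_{jk}$. Show an active seller $i$ to $k$ if and only if $r_i\ge16R_k$.

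**Lemma 5.** $V_{\rm flat}+V_{\rm scarce}\ge0.35\,\mathrm{OPT}$.

*Proof.* Take any design and an equilibrium with revenue $R$. Let $K_i$ be the set of buyers for which $(i,k,p_i)$ is not flat. For such buyers $s_{ik}(p_i)<1/64$, and log-concavity gives

$$s_{ik}(p_i/2)\ge\sqrt{s_{ik}(0)s_{ik}(p_i)}\ge8s_{ik}(p_i).\tag{3}$$

We split the sales into three classes.

1. Sales with $k\notin K_i$. Lemma 3 with $E_i=[m]\setminus K_i$ gives a flat plan, because lowering a price preserves flatness.
2. Sales with $k\in K_i$ and $e_i\ge c_i/8$. Take $E_i=K_i$ on this event and $E_i=\emptyset$ otherwise. Lemma 3 gives a scarce plan.
3. Sales with $k\in K_i$ and $e_i<c_i/8$. These bring at most $R/4$ by Lemma 2.

Hence $\frac34R\le2V_{\rm flat}+2V_{\rm scarce}+\mathrm{OPT}/20$. Take the supremum over $R$. ∎

The next two lemmas hold for plans on any finite price set.

**Lemma 6.** Applied to a flat plan of value $V$, Phase 2 gives $\mathbb E\,\mathrm{Rev}(H)\ge V/410$.

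*Proof.* Put

$$X_{ik}=s_{ik}(r_i)\mathbf 1\{i\in H_k\},\qquad\psi_{ik}=\Big(1-\sum_{j\in H_k\setminus\{i\}}s_{jk}(0)\Big)^+.$$

Letting $p_i\to\infty$ in (d) and using (b), we get $q_{ik}(r_i,p_{-i})\ge X_{ik}\psi_{ik}$ for all $p_{-i}$. So in every equilibrium seller $i$ earns at least $r_i\min\{c_i,\sum_kX_{ik}\psi_{ik}\}$.

The vector $(\psi_{ik})_k$ is independent of all random choices made for seller $i$. By flatness, $\mathbb E\psi_{ik}\ge1-\frac{64}{128}\sum_j\mathbb Ew_{jk}\ge\frac12$. Given $r_i$, the $X_{ik}$ are independent with means $w_{ik}/128$. Apply Lemma 4 conditionally on $r_i$ and sum over $i$. The expected revenue is at least $\frac5{16}\cdot\frac V{128}\ge V/410$. ∎

**Lemma 7.** Applied to a scarce plan of value $V$, Phase 2 gives $\mathbb E\,\mathrm{Rev}(H)\ge V/342$.

*Proof.* Fix the random choices and an equilibrium. We have $w_{ik}\le s_{ik}(r_i)$ and $\sum_kw_{ik}\le c_i$. So by (2), the revenue is at least

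$$\sum_k\sum_{i\in H_k}r_iw_{ik}(1-\sigma_k)\ \ge\ \sum_kR_k-\sum_k\sigma_kR_k-\sum_k\sum_{i\notin H_k}r_iw_{ik}.$$

The display rule, Lemma 1 and scarcity give, in this order,

$$\sum_k\sigma_kR_k\le\sum_j\frac{r_j}{16}D_j(\underline p)\le\sum_j\frac{r_jc_j}{16}\le\frac12\sum_kR_k.$$

Put $R_k^{-i}=R_k-r_iw_{ik}$. If $i$ is active and $i\notin H_k$, then $r_i<16R_k\le r_i/4+16R_k^{-i}$, so $r_i<\frac{64}3R_k^{-i}$. Therefore

$$\mathrm{Rev}(H)\ge\frac12\sum_kR_k-\frac{64}3\sum_{i,k}w_{ik}R_k^{-i}.$$

Write $\gamma=3/256$. The variables $w_{ik}$ and $R_k^{-i}$ are independent, $\sum_i\mathbb Ew_{ik}\le\gamma$, and $\sum_k\mathbb ER_k=\gamma V$. Thus $\mathbb E\,\mathrm{Rev}(H)\ge(\frac12-\frac{64}3\gamma)\gamma V=3V/1024\ge V/342$. ∎

**Theorem 1.** In every log-concave market, Algorithm 1 runs in polynomial time and returns a design with $\mathbb E\,\mathrm{Rev}(H)\ge\mathrm{OPT}/2200$.

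*Proof.* By Lemmas 6 and 7,

$$\mathbb E\,\mathrm{Rev}(H)\ge\max\Big\{\frac{V_{\rm flat}}{410},\frac{V_{\rm scarce}}{342}\Big\}\ge\frac{V_{\rm flat}+V_{\rm scarce}}{752}.$$

Now apply Lemma 5. ∎

The maximum in this proof is also a deterministic estimate of OPT within the same factor.

### A. Comparison with Full Control

Let FULL be the supremum of $\sum_iU_i(p)$ over all designs and all prices.

**Theorem 2.** In every log-concave market with $n\ge2$, $\mathrm{FULL}\le O(\ln n)\cdot\mathrm{OPT}$. There are MNL markets with $\mathrm{FULL}\ge\Omega(\ln n)\cdot\mathrm{OPT}$.

*Proof.* Let $\Pi$ be the supremum of the values of plans on finite price sets. Then $\mathrm{FULL}\le\Pi\le\sum_{i,k}\pi_{ik}s_{ik}(\pi_{ik})<\infty$. Put $t=\log_{64}(64n)$, and split any plan into three parts.

First take the triples with $s_{ik}(0)\le64n\,s_{ik}(r)$. By log-concavity, $(i,k,r/t)$ is flat. Dividing all prices by $t$ turns this part into a flat plan, so by Lemma 6 its original value is at most $410t\,\mathrm{OPT}$.

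All remaining triples satisfy $x_{ikr}\le y_{ir}/(64n)$. The pairs $(i,r)$ whose remaining sales total at least $c_iy_{ir}/8$ form a scarce plan. By Lemma 7 its value is at most $342\,\mathrm{OPT}$.

For the other pairs, halve the prices and multiply the remaining sales by $8$. By (3) and the bound $x_{ikr}\le y_{ir}/(64n)$, the result is a plan. Its value is four times that of this part, so this part has value at most $\Pi/4$. Altogether, $\frac34\Pi\le(410t+342)\mathrm{OPT}$.

For the lower bound, take one buyer and $\theta_{i1}=0$ for all $i$. Showing all sellers at price $\ln n$ earns $\frac12\ln n$. In an equilibrium with revenue $R$, apply Lemma 2 with $K_i=\{1\}$ if $p_i\ge16$ and $K_i=\emptyset$ otherwise. Since $e_i\le e^{-16}<c_i/8$, we get $R\le16+R/4$. Hence $\mathrm{OPT}<22$. ∎

## V. Optimal Segmentation of the Generalized Bertrand Game

We now consider MNL markets and require the output to be a segmentation. The platform can no longer hide individual pairs inside a pool, so Algorithm 1 does not apply. The algorithm of [1] puts one seller in each pool. No algorithm of that form achieves a constant factor.

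**Example 3.** Take $n\ge3$ sellers with $c_i=1$, $m=2n$ buyers, and all qualities zero. This market satisfies the assumptions of [1]. With single-seller pools, each buyer pays at most $\max_rre^{-r}<1$ in expectation. In the unsegmented market, Lemma 1 gives $\sum_k\sigma_k\le n$. At $r=\ln(n-1)$ we have $s_{ik}(r)=1/n$, so (2) guarantees revenue $n\ln(n-1)$. Single-seller pools therefore lose a factor of $\Omega(\ln m)$.

Our algorithm also considers large pools, one for each price scale. It uses three LPs.

**Definition 4.** Let $V_{\rm flow}$ be the maximum of $\sum_{i,k}x_{ik}$ subject to $0\le x_{ik}\le s_{ik}(1)$, $\sum_ix_{ik}\le1$ and $\sum_kx_{ik}\le c_i$.

A plan on $G$ is *strong* if $x$ is supported on triples with $\theta_{ik}\ge r/2$. It is *tiered* if $x$ is supported on triples with $r\ge16$ and $\theta_{ik}<r/2$, and $\sum_kx_{ikr}\ge c_iy_{ir}/8$ for all $i,r$. The optimal values are $V_{\rm strong}$ and $V_{\rm tier}$.

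> **Algorithm 2 (segmentation).**
>
> **Phase 1.** Compute $Z=\max\{V_{\rm flow}/2,\ V_{\rm strong}/26,\ V_{\rm tier}/1093\}$ and select an LP that attains it.
>
> **Phase 2, flow.** Put everyone in one pool.
>
> **Phase 2, strong plan.** Sample at rate $1$ and give each seller its own pool. Independently for each pair, invite $k$ to the pool of $i$ with probability $w_{ik}/2$. A buyer with exactly one invitation joins that pool.
>
> **Phase 2, tiered plan.** Open a pool for each $r\in G$ with $r\ge16$. Independently, seller $i$ joins pool $r$ with probability $y_{ir}/128$, and buyer $k$ joins pool $r$ with probability
> $$\lambda_{kr}=\frac12\sum_ix_{ikr}+\frac4r.$$
>
> Anyone not assigned forms a singleton pool.

Since the prices are powers of two and at least $16$, we have $\sum_r\lambda_{kr}\le1$. We will use the following bounds. If $\theta_{ik}<r/2$, then $s_{ik}(r)\le e^{\theta_{ik}-r}$ and $s_{ik}(r/2)\ge\frac12e^{\theta_{ik}-r/2}$, so

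$$s_{ik}(r)\le e^{-r/2},\qquad s_{ik}(r)\le2e^{-r/2}s_{ik}(r/2).\tag{4}$$

**Lemma 8.** In every equilibrium of every design, expected total sales are at most $V_{\rm flow}$. The unsegmented market has $\mathrm{Rev}(H)\ge V_{\rm flow}/2$.

*Proof.* The derivative of $p_iq_{ik}$ in $p_i$ is $q_{ik}(1-p_i(1-q_{ik}))$. Hence, for a seller whose demand is not identically zero, $U_i$ is strictly increasing in $p_i$ on $[0,1]$. In equilibrium such a seller has $p_i\ge1$ almost surely. So $x_{ik}=\mathbb Ez_{ik}$ is a feasible flow, which proves the first claim.

Now let $R$ be an equilibrium revenue of the unsegmented market, and let $x$ be an optimal flow. Lemma 1 with $r=\underline p_i$ gives $R\ge\sum_i\underline p_iD_i(\underline p)\ge\sum_k\sigma_k$. With $r=1$ it gives $R\ge\sum_{i,k}x_{ik}(1-\sigma_k)\ge V_{\rm flow}-\sum_k\sigma_k$. Add the two bounds. ∎

**Lemma 9.** For the strong plan, $\mathbb E\,\mathrm{Rev}(H)\ge V_{\rm strong}/26$.

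*Proof.* Let $X_{ik}=\frac12$ if $k$ is invited to the pool of $i$, and $X_{ik}=0$ otherwise. Let $\psi_{ik}$ indicate that $k$ has no invitation to another pool, so $\mathbb E\psi_{ik}\ge\frac12$.

At price $r_i/2$, each buyer in the pool of $i$ buys with probability at least $\frac12$. Seller $i$ therefore earns at least $\frac{r_i}2\min\{c_i,\sum_kX_{ik}\psi_{ik}\}$. By Lemma 4, applied conditionally on $r_i$, the expected total is at least $\frac12\cdot\frac5{16}\cdot\frac14V_{\rm strong}\ge V_{\rm strong}/26$. ∎

In pool $r$ of the tiered construction, a seller keeps each planned buyer with probability at least $4/r$. By (4), halving the target price multiplies stand-alone demand by at least $\frac12e^{r/2}$, which more than makes up for the lost buyers. The pool may also contain unplanned pairs of arbitrarily high quality. Lemma 1 bounds their effect by the pool's inventory.

**Lemma 10.** For the tiered plan, $\mathbb E\,\mathrm{Rev}(H)\ge V_{\rm tier}/1093$.

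*Proof.* Fix a pool $r$. Put $b_{ik}=x_{ikr}/(y_{ir}\lambda_{kr})$, with $b_{ik}=0$ if $x_{ikr}=0$. Then $b_{ik}\le\frac r4s_{ik}(r)$. By (4) and $r\ge16$,

$$b_{ik}\le s_{ik}(r/2),\qquad b_{ik}\le4e^{-8}<1/512.$$

For a seller $i$ in the pool, let $X_i$ be the sum of $b_{ik}$ over the pool's buyers. For a buyer $k$ in the pool, let $Y_k$ be the sum of $b_{ik}$ over the pool's sellers. Put $B=\frac1{128}\sum_{i\in[n],k\in[m]}x_{ikr}$. All sums below run over members of the pool. We have $\mathbb E\sum_iX_i=\mathbb E\sum_kY_k=B$.

Apply (2) at price $r/2$. In every equilibrium, the pool's revenue divided by $r/2$ is at least

$$\sum_i\min\{c_i,X_i\}-\sum_kY_k\sigma_k\ \ge\ \sum_i\min\{c_i,X_i\}-\frac1{32}\sum_ic_i-8\sum_kY_k^2.\tag{5}$$

Here we used $Y\sigma\le\sigma/32+8Y^2$ for $\sigma\in[0,1]$, and $\sum_k\sigma_k\le\sum_ic_i$ from Lemma 1. The right side does not depend on the equilibrium. We bound its three terms in expectation.

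1. Given that $i$ joins the pool, $X_i$ is a sum of independent terms and has mean at most $c_i$. Lemma 4 with $\psi\equiv1$ gives $\mathbb E\sum_i\min\{c_i,X_i\}\ge\frac58B$.
2. Since the plan is tiered, $\mathbb E\sum_ic_i\le8B$.
3. Given that $k$ joins the pool, $Y_k$ has mean $\mu_k\le1/64$ by the choice of $\lambda_{kr}$, and variance at most $\mu_k/512$. Hence $\mathbb E\sum_kY_k^2\le\frac9{512}B$.

So the right side of (5) has expectation at least $(\frac58-\frac14-\frac9{64})B=\frac{15}{64}B$. Multiplying by $r/2$ and summing over the pools gives $15V_{\rm tier}/16384\ge V_{\rm tier}/1093$. ∎

**Theorem 3.** In every MNL market, Algorithm 2 runs in polynomial time and returns a segmentation with $\mathbb E\,\mathrm{Rev}(H)\ge\mathrm{OPT}/3300$.

*Proof.* Lemmas 8–10 give $\mathbb E\,\mathrm{Rev}(H)\ge Z$. Take any design and an equilibrium with revenue $R$. By Lemma 8, sales at prices below $16$ bring at most $16V_{\rm flow}$.

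Put $K_i=\{k:\theta_{ik}<\rho_i/2\}$ if $p_i\ge16$, and $K_i=\emptyset$ otherwise. By (4) at $r=p_i$, Lemma 2 applies. Split the sales at prices of at least $16$ as in Lemma 5. Through Lemma 3, those with $k\notin K_i$ give a strong plan, and those with $k\in K_i$ and $e_i\ge c_i/8$ give a tiered plan. The rest bring at most $R/4$. Thus

$$\tfrac34R\le16V_{\rm flow}+2V_{\rm strong}+2V_{\rm tier}+\mathrm{OPT}/20\le2270Z+\mathrm{OPT}/20.$$

Taking the supremum over $R$ gives $0.7\,\mathrm{OPT}\le2270Z$. ∎

Under the assumptions of [1], every pool has a pure Nash equilibrium [1, Theorem 3], and our guarantee applies to it. Theorem 3 also shows that, in MNL markets, arbitrary visibility graphs improve on partitions by at most a constant factor.

## VI. Hardness of Approximation

The following results concern the optimal value, which our LPs estimate within a constant in log-concave markets.

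**Theorem 4.**

(i) There is $\varepsilon_0>0$ such that approximating OPT within a factor $1+\varepsilon_0$ is NP-hard in MNL markets. The same holds for the optimum over segmentations.

(ii) For every constant $C$, approximating OPT within a factor $C$ is NP-hard for independent values whose tails are continuous but not necessarily log-concave.

*Proof of (i).* It is NP-hard to approximate the minimum vertex cover size $\tau$ of a cubic graph within some constant greater than one [13]. Let the graph have $\nu$ vertices, so that $\tau\ge\nu/2$. Fix a large constant $\Lambda$ and put $\delta=\sqrt\Lambda$.

Each vertex is a seller with inventory $4$ and has a private buyer with quality $2\Lambda$. Each edge is a buyer with quality $\Lambda$ for its two endpoints. All other qualities are $-\infty$. Put $\Psi=7\nu/2-\tau$.

Take any design and any prices. A pair with $p_i>\theta_{ik}+\delta$ brings at most $(2\Lambda+\delta)e^{-\delta}\le1$, and only $4\nu$ pairs can trade. Let $S=\{i:p_i\le\Lambda+\delta\}$, and let $u$ be the number of edges that $S$ does not cover. Then $|S|+u\ge\tau$.

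Through the remaining pairs, a private buyer pays at most $\Lambda+\delta$ if her seller is in $S$, and at most $2\Lambda+\delta$ otherwise. An edge buyer pays at most $\Lambda+\delta$ if covered, and nothing otherwise. The revenue is therefore at most $\Lambda\Psi+7\nu\delta$.

Conversely, take a minimum cover. Pool each seller with its private buyer, and add each edge buyer to the pool of a covering endpoint. Sellers in the cover can charge $\Lambda-\delta$, and the others can charge $2\Lambda-\delta$. Every buyer then buys with probability at least $1-e^{-\delta}$. So every equilibrium earns at least $\Lambda\Psi-7\nu\delta$.

Both optima, divided by $\Lambda$, thus lie within $7\nu/\sqrt\Lambda$ of $7\nu/2-\tau$. A $(1+\varepsilon_0)$-approximation would estimate $\tau$ within a factor $1+O(\varepsilon_0+\Lambda^{-1/2})$. ∎

*Proof of (ii).* A label cover instance is a bipartite graph $(A,B,E)$, regular of degree $d$ on $B$, with maps $g_e:[L]\to[L]$. An edge $e=(u,v)$ is satisfied if $g_e$ maps the label of $u$ to that of $v$. For each $\varepsilon\in(0,\frac12)$ there is a constant $L$ for which it is NP-hard to distinguish two cases [14], [15]. In the YES case, some labeling satisfies all edges. In the NO case, no labeling satisfies more than $\varepsilon|E|$ edges.

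*The market.* For $a,b\in[L]$, put

$$Q=\lceil L/\varepsilon\rceil+10,\qquad P_a=Q^{a+1},\qquad M_b=3bP_L.$$

Choose a constant $N\ge e^{M_L}$ and a coloring $\chi:[N]^2\to[L]$ in which every rectangle $X\times Y$ contains $|X||Y|/L\pm\varepsilon N^2/L^2$ cells of each color. For large $N$ a random coloring has this property, by Hoeffding's inequality and a union bound over the $4^N$ rectangles and $L$ colors.

The sellers are $A\times[N]$ and the buyers are $B\times[N]$. All inventories equal $m$, so they never bind. For $e=(u,v)\in E$, seller $(u,x)$ and buyer $(v,y)$ form a *link* of type $(a,b)=(\chi(x,y),g_e(\chi(x,y)))$. Each buyer has $\Delta=Nd$ links, and there are $J=m\Delta=N^2|E|$ links in total.

Put $w=Q/\Delta$ and $h_a=w/P_a$. Values are zero off the links. On a link of type $(a,b)$, the value has tail

$$s(t)=h_a\exp\big((M_b-t)^+-(t-M_b-P_a)^+\big),\qquad t\ge0.$$

This is an exponential tail interrupted by a plateau on $[M_b,M_b+P_a]$. The choice of $N$ ensures $s(0)\le1$. Equilibria exist as in Section II, since the price $M_L+P_L$ weakly dominates all higher prices.

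A labeling of the sellers and buyers *matches* a link if its two labels equal the link's type. In the YES case, some labeling matches at least $J/(2L)$ links.

In the NO case, consider any labeling. Let $X_{ua}$ and $Y_{vb}$ be the sets of copies of $u$ and $v$ labeled $a$ and $b$. The number of matched links is at most

$$\frac1L\sum_{e=(u,v)}\sum_a|X_{ua}|\,|Y_{v,g_e(a)}|+\frac{\varepsilon J}L\le\frac{2\varepsilon J}L.\tag{6}$$

Indeed, the double sum is $N^2$ times the expected number of satisfied edges when each vertex independently takes the label of a random copy.

*YES case.* Display only the matched links. For a buyer labeled $b$, the probability that some displayed value exceeds $M_b$ is at most $\Delta h_1\le\frac12$. By (1), a seller labeled $a$ that charges $P_a$ earns at least $P_ah_a/2=w/2$ per displayed link, whatever its rivals do. So $\mathrm{OPT}\ge wJ/(4L)$.

*NO case.* Take any design and an equilibrium with revenue $R$. A displayed link contributes $\mathbb E[p_is(p_i+T)]$, where $T=T_{ik}$. We split this expectation into three parts.

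The outcomes with $p_i\le3$ contribute at most $3m=3wJ/Q$ over all links. The outcomes with $s(1+T)\ge2p_is(p_i+T)$ contribute at most $R/2$ over all links, because no seller gains by deviating to price $1$.

In the remaining outcomes, $p_i>3$, and the part of $[1+T,p_i+T]$ outside the plateau has length less than $\ln(2p_i)<p_i-1$. The interval therefore meets the plateau, and $p_i-1-\ln(2p_i)<P_a$. Since $P_a\ge100$, it follows that

$$s(p_i+T)\le h_a,\qquad p_i\le2P_a,\qquad T\in I_b:=[M_b-P_L,\,M_b+P_L].$$

The intervals $I_b$ are disjoint. Label each seller by the least $a$ with $p_i\le2P_a$. Label each buyer by the $b$ for which $I_b$ contains her largest realized surplus. Use an arbitrary label where none exists.

Now condition on $p$, and consider a displayed link of type $(a,b)$ with $p_i\le2P_a$. If the seller's label is below $a$, the remaining outcomes contribute at most $2P_{a-1}h_a=2w/Q$.

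If the label equals $a$, they contribute at most $2w\,\mathbb P(T\in I_b)$. The event $u_{ik}\le M_b$ is independent of $T$ and has probability at least $\frac12$. Together with $T\in I_b$, it forces the buyer's label to be $b$. So the contribution is at most $4w$ times the probability that the link is matched.

Summing over the links and using (6),

$$R\le\frac{3wJ}Q+\frac R2+\frac{2wJ}Q+\frac{8\varepsilon wJ}L.$$

Hence $\mathrm{OPT}\le26\varepsilon wJ/L$. The two cases differ by a factor of at least $1/(104\varepsilon)$, and $\varepsilon$ is arbitrary. ∎

## VII. Conclusions

In log-concave markets, a platform that controls only visibility can efficiently secure a constant fraction of the best equilibrium revenue, whichever equilibrium the sellers reach. In MNL markets, a partition into pools is enough. For general independent values, the optimal revenue cannot be approximated within any constant unless P = NP.

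Several questions remain. The best constants are unknown. The instances in Theorem 4(i) do not satisfy the $0.91$ share bound of [1], so we do not rule out an approximation scheme under that bound. We also do not know whether partitions suffice in every log-concave market, or whether the guarantees survive when a buyer turned away by a sold-out seller may choose again.

## Appendix I: Omitted Proofs

**Proof of Lemma 3.** Fix a pair with $s=s_{ik}\not\equiv0$, and write $\pi=\pi_{ik}$. Displaying only this pair shows that $\pi s(\pi)\le\mathrm{OPT}$, since $c_i\ge1$.

Optimality of $\pi$ gives $s(\pi/2)\le2s(\pi)$ and $s(2\pi)\le s(\pi)/2$. By log-concavity, $s(0)\le4s(\pi)$ and $s(t\pi)\le2^{1-t}s(\pi)$ for $t\ge2$. An off-grid price satisfies $p_i<\pi/\kappa$ or $p_i>\kappa\pi$. In either case $p_is(p_i)\le4\,\mathrm{OPT}/\kappa$. Summing over at most $nm$ pairs gives $\mathrm{OPT}/20$.

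For the second claim, $\sum_ry_{ir}\le1$ is clear. The other plan constraints follow by taking expectations of $\sum_iz_{ik}\le1$, $z_{ik}\le s_{ik}(\rho_i)$ and $\sum_kz_{ik}\le c_i$ on the relevant events. The bound on the value follows from $\rho_i>p_i/2$. ∎

**Proof of Lemma 4.** Let $X=\sum_kX_k$. When $X>0$,

$$\min\Big\{c,\sum_kX_k\psi_k\Big\}\ge\min\{1,c/X\}\sum_kX_k\psi_k.$$

Averaging over $\psi$ gives at least $\alpha\min\{c,X\}$. Next, $\min\{c,X\}\ge c\big(1-\prod_k(1-X_k/c)\big)$. By independence and $\mathbb EX\le c$,

$$\mathbb E\min\{c,X\}\ge c\big(1-e^{-\mathbb EX/c}\big)\ge(1-1/e)\,\mathbb EX\ge\tfrac58\,\mathbb EX.\qquad∎$$

## References

[1] S. R. Etesami, "Online assortment and market segmentation under Bertrand competition with set-dependent revenues," arXiv:2003.07695, 2020.

[2] Z. Zheng and R. Srikant, "Optimal search segmentation mechanisms for online platform markets," arXiv:1908.07489, 2019.

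[3] M. Aksoy-Pierson, G. Allon, and A. Federgruen, "Price competition under mixed multinomial logit demand functions," *Management Science*, 2013.

[4] S. Banerjee, S. Gollapudi, K. Kollias, and K. Munagala, "Segmenting two-sided markets," *WWW*, 2017.

[5] L. D'Amico-Wong, Y. A. Gonczarowski, G. Q. Ma, and D. C. Parkes, "Disrupting bipartite trading networks: Matching for revenue maximization," arXiv:2406.07385, 2024.

[6] M. Babaioff, B. Lucier, and N. Nisan, "Bertrand networks," *EC*, 2013.

[7] M. Hajiaghayi and S. Shin, "Settling the time and structural complexity of Bertrand networks," arXiv:2611.22216, 2026.

[8] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM Journal on Computing*, 2014.

[9] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM Journal on Computing*, 2014.

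[10] P. Milgrom and J. Roberts, "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica*, 1990.

[11] V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry, "On profit-maximizing envy-free pricing," *SODA*, 2005.

[12] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the AMS*, 1952.

[13] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoretical Computer Science*, 2000.

[14] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, 1998.

[15] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, 1998.
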